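# The Number of Edges Needed by Graphical Knockoff Filters with Independently Drawn Exact Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multiple graphical knockoff filter has a power guarantee only for graphs with at least order $p$ edges, where $p$ is the number of nodes. We determine how far this requirement can be lowered by changing the selection step. We consider exact Gaussian knockoffs, drawn independently across nodes, whose diagonal parameter is at most $\kappa$ times the covariance matrix, $1\le\kappa<2$. A selection rule sees only the knockoff statistics, selects among pairs with a positive statistic, and must control the false discovery rate for all graphs and all antisymmetric statistics. We construct such a rule that has full power once there are $Cp^{\kappa/2}\log^3p$ edges and the statistics separate edges from non-edges. A lower bound, valid for sufficiently large samples, shows that the exponent $\kappa/2$ is optimal. For $\kappa=1$ and polynomially many edges below $\sqrt p$, we also find the sharp boundary for full power in terms of the shape of the graph.

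*Key words and phrases:* False discovery rate, Hat guessing, Lower bound, Multiple graphical models, Power, Reverse hypercontractivity.

## 1. Introduction

Networks estimated from large datasets are often sparse, and many of their nodes may have no neighbors at all. Control of the false discovery rate (FDR) is a standard way to make such estimates reproducible. For Gaussian graphical models, one class of methods tests the edges individually and then corrects for multiplicity (Liu, 2013).

A second class builds on knockoffs (Barber and Candès, 2015; Candès et al., 2018). Li and Maathuis (2021) compute knockoff statistics at each node and combine them through a global threshold rule. Zhou et al. (2022) carried this approach to high dimensions. Zhou, Pan, Zheng and Tan, hereafter ZPZT, extended it to heterogeneous data and proved that its power tends to one. Their Condition 8 requires more than $p/q$ edges at FDR level $q$. The restriction is built into the threshold rule, which returns either nothing or at least order $p/q$ edges, however strong the signals are.

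It is natural to ask whether a better rule would remove the restriction. The closest lower bound known to us is that of Rajchert and Keich (2022), who show that the offset $+1$ in a single knockoff filter generally cannot be reduced. Li and Fithian (2021) study limits caused by correlated designs, and Zhang (2026) shows that knockoff thresholds can fail under dependence. These results concern a single vector of statistics. A graph provides $p$ dependent vectors, in which every pair of nodes is examined twice with different knockoffs.

Our contributions are threefold. They concern exact knockoffs drawn independently across nodes, and the class of rules in Definition 1.

First, we show that agreement between the two endpoints of the selected edges can certify a low FDR. For statistics that separate edges from non-edges, this lowers the required number of edges from order $p$ to $p^{\kappa/2}\log^3p$. Here $\kappa\in[1,2)$ is a parameter of the knockoff construction, and $\kappa=1$ can always be arranged.

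Second, we prove that no rule in the class attains a smaller exponent when the samples are large. The proof makes knockoff statistics play a hat guessing game.

Third, for $\kappa=1$ and $p^{\alpha+o(1)}$ edges with $0<\alpha<1/2$, we identify the graph parameter that decides whether full power is attainable, with the exact constant.

Section 2 gives the setting and the procedure. Section 3 states the results, Section 4 works out examples, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

**Notations:** Write $[p]=\{1,\dots,p\}$ and $[-a]=[p]\setminus\{a\}$. We identify a graph with its edge set. For a graph $G$ and an integer $b\ge0$, let
$$\nu_b(G)=\max\{|H|:\ H\subseteq G,\ H\text{ has maximum degree at most }b\}.$$
This is the $b$-matching number, which is computable in polynomial time. The symbol $\preceq$ denotes the semidefinite order, and $\log$ is the natural logarithm.

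## 2. Selection rules for multiple graphs

### 2.1 Model settings

The data $\mathbf X$ consist of independent matrices $\mathbf X^{(t)}$, $1\le t\le k$. The matrix $\mathbf X^{(t)}$ has $n^{(t)}$ independent $N(\mathbf 0,\Sigma^{(t)})$ rows, where $\Sigma^{(t)}$ is a positive definite $p\times p$ matrix and $p\ge4$. Put $n=\min_tn^{(t)}$. The target $E$ is the union of the $k$ conditional independence graphs, and $\mathrm{NE}_a$ is the neighborhood of $a$ in $E$. For an estimate $\widehat E$,
$$\mathrm{FDR}=\mathbb E\frac{|\widehat E\setminus E|}{|\widehat E|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\widehat E\cap E|}{|E|}.$$

### 2.2 Review of the multiple graphical knockoff filter

Fix a node $a$ and a group $t$. Let $\Omega_{-a}=(\Sigma^{(t)}_{-a,-a})^{-1}$, and let $S=S_a^{(t)}$ be diagonal. For each observation $\mathbf x$ in the group, independently, an exact knockoff is drawn from
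$$\widetilde{\mathbf x}_{-a}\mid\mathbf X\ \sim\ N\big((I-S\Omega_{-a})\mathbf x_{-a},\ 2S-S\Omega_{-a}S\big).\tag{2.1}$$
Node $a$ then computes statistics $W_a=(W_{aj})_{j\in[-a]}$, which form row $a$ of a matrix $W$. ZPZT take $W_{aj}=\|\widehat\beta_{a(j)}\|_2-\|\widetilde\beta_{a(j)}\|_2$. The two vectors collect the $k$ coefficients of variable $j$ and of its knockoff in a group square-root Lasso regression.

Their last step chooses thresholds $T_a$ subject to
$$\frac{a_0+|\{j:W_{aj}\le-T_a\}|}{|\widehat E|\vee1}\le\frac q{c_0p}\quad\text{for all }a,\tag{2.2}$$
where $(a_0,c_0)$ is $(1,1.93)$ or $(0.01,102)$. A nonempty output therefore has more than $p/q$ edges. If $|E|=o(p)$, almost all of them are false, so FDR control forces the power to be at most $q+o(1)$. We study the following replacements for this step.

**Definition 1.** A *selection rule* is a measurable, possibly randomized map that sends $W$ to a subset of $\{\{a,j\}:W_{aj}\vee W_{ja}>0\}$. It may depend on $p,k,q,\kappa$ and the sample sizes.

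### 2.3 The agreement filter

Fix $\varepsilon\in(0,q)$ and put $\lambda=\lceil3\log(8p/\varepsilon)\rceil$. The parameter $\kappa$ is specified in Condition 1 below.

**Step 1: Form the candidate graphs.** For $\tau>0$, let
$$N_a(\tau)=\{j:W_{aj}\ge\tau\},\qquad \widehat E(\tau)=\{\{a,j\}:W_{aj}\wedge W_{ja}\ge\tau\}.$$
Let $V(\tau)$ be the number of entries of $W$ that are at most $-\tau$.

**Step 2: Count the disagreements.** Call node $a$ *clean* at $\tau$ if no entry of $W_a$ is at most $-\tau$. Call it *concordant* if it is clean and $N_a(\tau)=\{j:a\in N_j(\tau)\}$. Let $D(\tau)$ be the number of nodes that are not concordant, and put $K(\tau)=24\{\lambda+D(\tau)\}$.

**Step 3: Find the threshold.** Define
$$B(\tau)=2V(\tau)+\lambda K(\tau)+\min_{0\le b<\lambda}\left[\nu_b(\widehat E(\tau))+\lambda K(\tau)^{1-\kappa/2}\left(\frac{88\lambda^2p}{2^b\varepsilon}\right)^{\kappa/2}\right].\tag{2.3}$$
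Let $\mathcal T$ be the set of nonzero values of $|W_{aj}|$.

**Procedure 1.** Return $\widehat E(\widehat\tau)$, where $\widehat\tau$ is the smallest $\tau\in\mathcal T$ with $B(\tau)\le(q-\varepsilon)|\widehat E(\tau)|$. If there is no such $\tau$, return the empty graph.

## 3. Theoretical properties

We begin with two conditions. Throughout, $q\in(0,1)$ and $\kappa\in[1,2)$ are fixed, and $\gamma=(2-\kappa)/\kappa\in(0,1]$.

**Condition 1.** The knockoffs follow (2.1) with $0\prec S_a^{(t)}\preceq\kappa\Sigma^{(t)}_{-a,-a}$. Given $\mathbf X$, the knockoffs of different nodes are independent.

**Condition 2.** Each $W_a$ is a measurable function of $\mathbf X$ and the knockoffs of node $a$. Swapping column $j$ with its knockoff in all $k$ groups changes the sign of $W_{aj}$ and leaves the other entries of $W_a$ unchanged.

The spectral bound in Condition 1 follows from the assumptions of ZPZT. They require $\Sigma^{(t)}\preceq M_1I$ and $2S-S\Omega_{-a}S\succeq cI$, which give $\kappa=1\vee\{2-c/(2M_1)\}$. Halving any feasible $S\succ0$ gives $\kappa=1$. The independence holds whenever each node uses fresh random numbers. Condition 2 is the usual antisymmetry.

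For given $p$, $k$ and sample sizes, let $\mathcal M_\kappa$ be the class of all models satisfying Conditions 1–2. A model specifies the covariances, the matrices $S_a^{(t)}$ and the statistics. A rule is *valid on* $\mathcal M_\kappa$ if its FDR is at most $q$ in every such model.

### 3.1 FDR control guarantee

Two lemmas explain why agreement is informative. For $M\subseteq[-a]$, define
$$P_a(\tau,M)=\mathbb P\{a\text{ is clean at }\tau,\ N_a(\tau)=M\mid\mathbf X\},\qquad \delta_a(\tau)=1-\max_MP_a(\tau,M).$$
A small $\delta_a(\tau)$ means that node $a$ would give the same clean answer for most draws of its knockoffs. For $b\ge1$, let
$$u_{a,b}=\inf\{1-P_a(\tau,M):\ \tau>0,\ |M\setminus\mathrm{NE}_a|\ge b\},$$
with $\inf\emptyset=1$. The first lemma says that an answer containing false neighbors is rarely reproducible.

**Lemma 1.** *Under Conditions 1–2, for all $a$, $b\ge1$ and $0<v\le1/2$,*
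$$\mathbb P(u_{a,b}<v)\le44\cdot2^{-b}v^\gamma .$$

The bound has no factor for the number of non-neighbors, and it does not depend on $k$ or $n$. The second lemma shows that a single draw of the knockoffs gives an upper confidence bound on the total irreproducibility.

**Lemma 2.** *Suppose that $W_1,\dots,W_p$ are independent given $\mathbf X$. Fix a node $c$, and let $\tau>0$ be a function of $(\mathbf X,W_c)$. Then*
$$\mathbb E\big[2^{-D(\tau)}\mid\mathbf X,W_c\big]\le\exp\Big\{-\frac14\sum_{a\ne c}\delta_a(\tau)\Big\}.$$

To see the idea, suppose that all nodes are concordant and that $r$ of them report false neighbors. Lemma 2 suggests that most of these have $\delta_a\lesssim1/r$. By Lemma 1, only about $pr^{-\gamma}$ nodes can do so. Hence $r\lesssim p^{1/(1+\gamma)}=p^{\kappa/2}$. The next theorem makes this precise.

**Theorem 1** (FDR control). *Under Conditions 1–2, with probability at least $1-\varepsilon$,*
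$$|\widehat E(\tau)\setminus E|\le B(\tau)\quad\text{for all }\tau\in\mathcal T.$$
*In particular, Procedure 1 is valid on $\mathcal M_\kappa$.*

Exact model-X knockoffs use the true covariances. With enough observations, the guarantee also holds for the fixed-X knockoffs used by Li and Maathuis (2021), which do not. For node $a$ and group $t$, write $\mathsf X=\mathbf X^{(t)}_{-a}$ and $G=\mathsf X^\top\mathsf X$, and set
$$\widetilde{\mathsf X}=\mathsf X(I-G^{-1}S)+\widetilde U(2S-SG^{-1}S)^{1/2}.\tag{3.1}$$
Here $S$ is a diagonal function of $G$ with $0\prec S\preceq\kappa G$. The matrix $\widetilde U$ is a uniformly random orthonormal $(p-1)$-frame orthogonal to $\mathsf X$, drawn independently for each $(a,t)$ given $\mathbf X$.

**Proposition 1** (Unknown covariances). *Use the knockoffs (3.1). Suppose that each $W_a$ satisfies Condition 2 and depends only on the Gram matrices of $[\mathsf X,\widetilde{\mathsf X}]$ and the vectors $[\mathsf X,\widetilde{\mathsf X}]^\top\mathbf X_a^{(t)}$, $1\le t\le k$. There is an absolute constant $C$ such that, if $n\ge Ck^2p(\lambda+\log k)^3$, the bound in Theorem 1 holds and Procedure 1 has FDR at most $q$.*

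### 3.2 Power analysis

We say that $W$ *separates $E$ up to $r$ errors* if, for some $\tau>0$, all but at most $r$ ordered pairs $(a,j)$ satisfy
$$W_{aj}\ge\tau\ \text{ when }\{a,j\}\in E,\qquad |W_{aj}|<\tau\ \text{ when }\{a,j\}\notin E.$$
When $r=0$, we simply say that $W$ *separates* $E$.

For the statistic of ZPZT, the triangle inequality gives separation whenever all groupwise estimation errors are below one third of the smallest nonzero norm $\|\beta_{a(j)}\|_2$ of a true coefficient group. The knockoff coefficients count as estimates of zero.

**Theorem 2** (Power).

*(a) Let $\varepsilon=q/2$ and $0\le r\le p$. There is a constant $C_q$, depending only on $q$, with the following property. If*
$$|E|\ge C_q\,p^{\kappa/2}(r+1)^{1-\kappa/2}\log^3p$$
*and $W$ separates $E$ up to $r$ errors, then Procedure 1 selects all but at most $r$ edges of $E$.*

*(b) Let $\kappa=1$ and $|E|=p^{\alpha+o(1)}$ with $0<\alpha<1/2$. Put $L=\lfloor(1-2\alpha)\log_2p\rfloor$ and fix $\varepsilon$. If $\limsup\nu_L(E)/|E|<q-\varepsilon$ and $W$ separates $E$ with probability tending to one, then the power of Procedure 1 tends to one.*

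Part (a) places no restriction on the shape of the graph. Under separation, it gives full power throughout the range $p^{\kappa/2}\log^3p\ll|E|\ll p$, where rule (2.2) has power at most $q+o(1)$.

### 3.3 Lower bound

Call a matrix $w$ *perfect for* $E$ if $w_{aj}>0$ for $\{a,j\}\in E$ and all its other entries are zero. Such a matrix separates $E$ and displays the graph without error. For a permutation $\pi$ of the nodes, write $\pi w$ for the relabeled matrix.

**Theorem 3** (Lower bound). *Let $p\to\infty$, let $E=E_p$ be nonempty graphs on $[p]$, and let $b=b_p\ge1$ be integers. Assume one of the following:*

*(i) $2^b|E|^2=o(p)$;*

*(ii) $\kappa>1$, $b=1$ and $|E|\le p^\alpha$ for a fixed $\alpha\in(0,\kappa/2)$.*

*Then there are $n_0(p)$ and $\eta_p\to0$ such that, for every $k$, every $n\ge n_0(p)$, every selection rule $\phi$ valid on $\mathcal M_\kappa$, and every $w$ perfect for $E$,*
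$$\frac1{p!}\sum_\pi\frac{\mathbb E|\phi(\pi w)|}{|E|}\le1-\frac{\nu_b(E)}{|E|}+q+\eta_p.\tag{3.2}$$

Consider any sequence of models with $n\ge n_0(p)$ in which $W$ is perfect with probability tending to one. Such models exist for every $E$; see the end of Section S5. Integrating (3.2) over $W$ shows that some relabeling of the model has power at most $1-\nu_b(E)/|E|+q+o(1)$. For a rule that treats the nodes symmetrically, no relabeling is needed.

If $E$ consists of disjoint edges, the bound is $q+o(1)$. This is the power of the trivial rule that selects all positive pairs with probability $q$. Thus **the exponent $\kappa/2$ in Theorem 2(a) cannot be lowered for any $\kappa\in[1,2)$**. Part (b) is sharp as well.

**Corollary 1.** *Let $\kappa=1$ and $|E|=p^{\alpha+o(1)}$ with $0<\alpha<1/2$, and suppose that $\nu_L(E)/|E|\to\varrho$. Consider models in which $W$ is perfect with probability tending to one.*

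*If $\varrho<q$, Procedure 1 with a fixed $\varepsilon<q-\varrho$ has power tending to one under every relabeling.*

*If $\varrho>q$ and $n$ grows sufficiently fast, every selection rule valid on $\mathcal M_1$ has power bounded away from one under some relabeling.*

## 4. Examples

In these examples, $W$ is perfect with probability tending to one, $n$ is sufficiently large, and power refers to the worst labeling.

### 4.1 Graphs of bounded degree

Let $\kappa=1$ and take $b$ to be the maximum degree. If $|E|=o(\sqrt p)$, every valid rule has power at most $q+o(1)$. If $|E|\gg\sqrt p\log^3p$, Procedure 1 has power tending to one.

### 4.2 Graphs of logarithmic degree

Let $\kappa=1$, $|E|=p^{\alpha+o(1)}$ with $0<\alpha<1/2$, and $d\sim c\log_2p$ with $c>0$. Suppose that, apart from isolated nodes, $E$ is $d$-regular or is a disjoint union of stars with $d$ leaves each. Counting degrees and using (S.4) below gives $\varrho=\min\{1,(1-2\alpha)/c\}$. Full power is therefore attainable when $2\alpha+qc>1$, and unattainable when $2\alpha+qc<1$.

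## 5. Discussion

For independent exact knockoffs and separating statistics, the linear edge requirement can be lowered to $p^{\kappa/2+o(1)}$ and no further. The gain needs more than the sign-flip property of each row of $W$. A rule justified by that property alone is valid on $\mathcal M_\kappa$ for every $\kappa<2$. By Theorem 3, it needs $p^{1-o(1)}$ edges when the edges are disjoint.

The results have three limitations. First, the constants and logarithms in (2.3) are large, so Procedure 1 establishes a rate and we make no claim about moderate $p$. Second, we do not treat model-X knockoffs built from estimated precision matrices, and Proposition 1 needs $n$ larger than $p$. Third, the least favorable model in Theorem 3 has a dense graph, a large sample and specially designed statistics. The lower bound therefore does not apply to rules that are valid only for sparse graphs or for one statistic, or to methods that use the data beyond $W$. Finding the thresholds under such restrictions is an interesting problem.

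## Supplementary Materials

We use the following published results.

**Reverse hypercontractivity** (Borell, 1982; for the two-function form, see Mossel et al., 2006). Let $(\xi_i,\xi_i')$ be finitely many independent standard bivariate normal pairs with correlation $\rho\in(-1,1)$. For nonnegative measurable $f,g$,
$$\mathbb Ef(\xi)g(\xi')\ge\|f\|_{1-|\rho|}\,\|g\|_{1-|\rho|}.$$
In particular, if $0\le f\le1$, then
$$\mathbb Ef(\xi)f(\xi')\ge\{\mathbb Ef(\xi)\}^{2/(1-|\rho|)}.\tag{S.1}$$

**Generalized Hölder inequality** (Finner, 1992). Suppose that each of finitely many binary variables is an argument of exactly two of the nonnegative functions $f_a$. Then $\sum\prod_af_a\le\prod_a(\sum f_a^2)^{1/2}$. The sum on the left is over all variables, and each sum on the right is over the arguments of $f_a$.

**Edge coloring** (Vizing, 1964). A graph of maximum degree $d$ is a union of $d+1$ edge-disjoint matchings.

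### S1. Proof of Lemma 1

*A representation.* Fix $a$ and put $\mathcal N=[-a]\setminus\mathrm{NE}_a$. An observation from group $t$ and its knockoff can be represented as
$$\mathbf x_{-a}=\zeta+(S/\kappa)^{1/2}\xi,\qquad \widetilde{\mathbf x}_{-a}=\zeta+(S/\kappa)^{1/2}\xi'.\tag{S.2}$$
Here $\zeta\sim N(0,\Sigma^{(t)}_{-a,-a}-S/\kappa)$ is independent of $(\xi,\xi')$, whose coordinates form independent standard normal pairs with correlation $1-\kappa$. Indeed, the cross-covariance in (S.2) is $\Sigma^{(t)}_{-a,-a}-S$, as in (2.1). The response $x_a$ is a linear function of $(x_j)_{j\in\mathrm{NE}_a}$ plus independent noise.

Let $Z$ consist of $\mathbf X$ and the knockoffs of node $a$. Let $Z^T$ be the result of swapping the columns in $T$ with their knockoffs. By (S.2), $Z^T$ has the law of $Z$ for every $T\subseteq\mathcal N$.

*Isolating one false neighbor.* The function $P_a(\cdot,M)$ is left-continuous, so the infimum defining $u_{a,b}$ may be taken over rational $\tau$. On $A=\{u_{a,b}<v\}$ we can thus choose measurable $\tau(\mathbf X)$ and $M(\mathbf X)$ with $|M\cap\mathcal N|\ge b$ and $P_a(\tau,M)>1-v$. Say that the node *succeeds* if it is clean at $\tau(\mathbf X)$ and $N_a(\tau(\mathbf X))=M(\mathbf X)$. We may assume $\mathbb P(A)>0$.

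Let $M_0(\mathbf X)$ consist of the first $b$ elements of $M\cap\mathcal N$. Include each element of $\mathcal N$ in a set independently with probability $1/b$. This set meets $M_0$ exactly once with probability $(1-1/b)^{b-1}\ge1/e$. Hence there is a deterministic $J\subseteq\mathcal N$ such that
$$A'=A\cap\{|J\cap M_0|=1\}\quad\text{has}\quad\theta:=\mathbb P(A')\ge\mathbb P(A)/e.$$
Since $A'$ depends only on $\mathbf X$,
$$\mathbb P(A'\cap\{\text{failure}\})\le v\theta.\tag{S.3}$$

Put $I=\mathcal N\setminus J$. Let $G_I$ be the event that the $b-1$ entries of $(W_{aj})_{j\in I}$ with largest magnitude are positive, with ties broken by index. Let $G_J$ be the event that $\max_{j\in J}W_{aj}>\max_{j\in J}(-W_{aj})$. On $A'$, success implies both events. Therefore $\mathbb P(A'\setminus G_I)\le v\theta$ and $\mathbb P(A'\setminus G_J)\le v\theta$.

*Averaging over $I$.* Define
$$g(Z)=2^{-|I|}\sum_{T\subseteq I}\mathbf 1\{Z^T\in A'\},\qquad h(Z)=\min\{1,2^{b-1}g(Z)\}.$$
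Then $\mathbb Eg=\theta$. By Condition 2, at most a fraction $2^{1-b}$ of the sets $T\subseteq I$ have $Z^T\in G_I$. Consequently
$$(g(Z)-2^{1-b})_+\le2^{-|I|}\sum_{T\subseteq I}\mathbf 1\{Z^T\in A'\setminus G_I\}.$$
Taking expectations gives $\mathbb Eh\ge2^{b-1}(1-v)\theta\ge2^{b-2}\theta$.

*Swapping $J$.* The points $Z$ and $Z^J$ cannot both lie in $G_J$. Also, $G_J$ is invariant under swaps in $I$. Since $h\le1$ and $h\le2^{b-1}g$,
$$\mathbb Eh(Z)h(Z^J)\le2\,\mathbb E[h(Z)\mathbf 1\{Z\notin G_J\}]\le2^b\,\mathbb P(A'\setminus G_J)\le2^bv\theta\le4v\,\mathbb Eh.$$

Now condition on the response noise, on all $\zeta$, and on all $(\xi_j,\xi_j')$ with $j\notin J$. This fixes the response. As $h(Z)$ does not involve the knockoff columns in $J$, we have $h(Z)=f(\xi_J)$ and $h(Z^J)=f(\xi'_J)$ for a single function $f$ with values in $[0,1]$. By (S.1) and Jensen's inequality,
$$\mathbb Eh(Z)h(Z^J)\ge(\mathbb Eh)^{2/(2-\kappa)}=(\mathbb Eh)^{1+1/\gamma}.$$
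Thus $\mathbb Eh\le(4v)^\gamma\le4v^\gamma$, and $\mathbb P(A)\le e\,2^{2-b}\mathbb Eh\le44\cdot2^{-b}v^\gamma$. ∎

### S2. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Fix $C\subseteq[-c]$, and condition on $\mathbf X$ and all rows of $W$ outside $C$. This fixes $\tau$ and the sets $O_a=\{j\notin C:W_{ja}\ge\tau\}$.

All nodes in $C$ are concordant exactly when there is a graph $F$ on $C$ such that every $a\in C$ is clean and has $N_a(\tau)=O_a\cup\{j:\{a,j\}\in F\}$. By conditional independence and Finner's inequality, the probability of this event is
$$\sum_F\prod_{a\in C}P_a\big(\tau,O_a\cup\{j:\{a,j\}\in F\}\big)\le\prod_{a\in C}\Big\{\sum_MP_a(\tau,M)^2\Big\}^{1/2}\le\prod_{a\in C}\sqrt{1-\delta_a(\tau)}.$$
The last step uses $\sum_MP_a(\tau,M)\le1$.

We have $2^{-D(\tau)}\le\prod_{a\ne c}(1+\mathbf 1\{a\text{ concordant}\})/2$. Expanding this product over subsets $C$ gives
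$$\mathbb E[2^{-D(\tau)}\mid\mathbf X,W_c]\le\prod_{a\ne c}\frac{1+\sqrt{1-\delta_a(\tau)}}2\le\prod_{a\ne c}e^{-\delta_a(\tau)/4}.\qquad∎$$

**Proof of Theorem 1.** From Lemma 1 we use only the weaker bound
$$\mathbb P(u_{a,b}<v)\le88\cdot2^{-b}v^\gamma\qquad(1/p\le v\le1/4,\ 1\le b\le\lambda).\tag{$*$}$$
We construct three events and then work on their intersection.

*Event 1.* Let $V_a^+(\tau)$ and $V_a^-(\tau)$ count the non-neighbors $j$ of $a$ with $W_{aj}\ge\tau$ and $W_{aj}\le-\tau$, respectively. Given the magnitudes in row $a$, the signs of its nonzero null entries are independent and fair.

Following Katsevich and Ramdas (2020), reveal these signs in decreasing order of magnitude. The process $(3/2)^{V_a^+-2V_a^-}$ is a supermartingale, because $(3/2+4/9)/2<1$. By Ville's inequality, outside an event of probability at most $p(2/3)^\lambda\le\varepsilon/8$,
$$V_a^+(\tau)\le\lambda+2V_a^-(\tau)\quad\text{for all }a\text{ and }\tau.$$

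*Event 2.* Put $\bar u_{a,b}=u_{a,b}\vee p^{-1}$ and $U_b=\sum_a\bar u_{a,b}^{-\gamma}\mathbf 1\{u_{a,b}<1/4\}$. Each summand is at most $p^\gamma$. By $(*)$, it exceeds $y>0$ with probability at most $88\cdot2^{-b}\min(1,1/y)$. Integration gives
$$\mathbb EU_b\le88\cdot2^{-b}p(1+\log p)\le88\cdot2^{-b}p\lambda.$$
By Markov's inequality, outside an event of probability at most $\varepsilon/2$,
$$U_{b+1}\le88\lambda^2p\,2^{-b}/\varepsilon\quad\text{for all }0\le b<\lambda.$$

*Event 3.* Fix an ordered pair $(c,j)$, condition on $(\mathbf X,W_c)$, and suppose that $\tau=|W_{cj}|>0$. Put $\Delta=\sum_{a\ne c}\delta_a(\tau)$, and let $M_a$ be the first maximizer of $P_a(\tau,\cdot)$ in a fixed ordering.

Let $Y$ count the nodes $a\ne c$ that are not clean or have $N_a(\tau)\ne M_a$. It is a sum of independent Bernoulli variables with total mean $\Delta$, so the conditional mean of $2^Y$ is at most $e^\Delta$. By Lemma 2 and Markov's inequality, each of
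$$\Delta\le4\lambda+3D(\tau),\qquad Y\le1.5(\Delta+\lambda)$$
fails with probability at most $e^{-\lambda}$. Both hold for all $(c,j)$ outside an event of probability at most $2p^2e^{-\lambda}\le\varepsilon/8$.

*Conclusion.* The three events hold together with probability at least $1-\varepsilon$. On their intersection, fix $\tau=|W_{cj}|\in\mathcal T$ and $0\le b<\lambda$, and write $D=D(\tau)$ and $K=K(\tau)$.

Call $a$ *regular* if $a\ne c$, $\delta_a(\tau)<1/4$, $a$ is clean and $N_a(\tau)=M_a$. The number of other nodes is at most
$$1+4\Delta+Y\le1+23.5\lambda+16.5D\le K.$$

Call $a$ *heavy* if it meets more than $b$ edges of $\widehat E(\tau)\setminus E$. Let $\mathcal A$ be the set of regular heavy nodes. For $a\in\mathcal A$, the set $M_a$ contains at least $b+1$ non-neighbors, so $u_{a,b+1}\le\delta_a(\tau)<1/4$. Hence $\sum_{a\in\mathcal A}\bar u_{a,b+1}\le\Delta+1\le K$. Since $\gamma\kappa/2=1-\kappa/2$, Hölder's inequality yields
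$$|\mathcal A|=\sum_{a\in\mathcal A}\bar u_{a,b+1}^{\,1-\kappa/2}\big(\bar u_{a,b+1}^{-\gamma}\big)^{\kappa/2}\le K^{1-\kappa/2}U_{b+1}^{\kappa/2}.$$

The false edges that meet no heavy node form a subgraph of maximum degree at most $b$. There are at most $\nu_b(\widehat E(\tau))$ of them. By Event 1, at most $\lambda(K+|\mathcal A|)+2V(\tau)$ false edges meet a heavy node. Applying Event 2 and minimizing over $b$ gives $|\widehat E(\tau)\setminus E|\le B(\tau)$.

The false discovery proportion of Procedure 1 is thus at most $q-\varepsilon$ with probability at least $1-\varepsilon$. Its mean is at most $q$. ∎

### S3. Proof of Proposition 1

The rows of $W$ are independent given $\mathbf X$, and each has the sign-flip property (Barber and Candès, 2015). Events 1 and 3 above are therefore unaffected, and it suffices to prove $(*)$.

*A comparison law.* Fix $a$ and put $d=p-1$. In group $t$, write $\mathbf y=\mathbf X_a^{(t)}=\mathsf X\beta+\sigma\mathbf z$ with $\mathbf z$ standard normal. Let $\omega=\widetilde U^\top\mathbf y/\sigma$, and let $R$ be the least squares residual sum of squares divided by $\sigma^2$.

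The pair $(\omega,R)$ is independent of $(\mathsf X,\mathsf X^\top\mathbf y)$. Its density is $\varphi(\omega)f_{n^{(t)}-2d}(R-\|\omega\|^2)$, where $\varphi$ is the standard normal density and $f_m$ is the $\chi^2_m$ density.

Let $\mathcal D$ collect $(\mathsf X,\mathsf X^\top\mathbf y,R)$ over the groups. The row $W_a$ is a function of $\mathcal D$ and the vectors $\omega$. Since $\widetilde U$ is uniform, the law of these vectors given $\mathbf X$ depends only on $\mathcal D$. The objects $A,A',\tau,M$ of Section S1 can therefore be taken to be functions of $\mathcal D$.

Let $\mathbb Q$ be the law under which $\mathcal D$ keeps its distribution, while the vectors $\omega$ are independent, standard normal and independent of $\mathcal D$. Under $\mathbb Q$, given all $(\mathsf X,R)$, the vector $(\mathsf X^\top\mathbf y,\widetilde{\mathsf X}^\top\mathbf y)$ is normal with mean $(G\beta,(G-S)\beta)$ and covariance
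$$\sigma^2\begin{pmatrix}G&G-S\\G-S&G\end{pmatrix},$$
independently over the groups. After centering and scaling, it has the form (S.2), and the two means agree at null coordinates. The argument following (S.3) thus applies under $\mathbb Q$, with swaps acting on these inner products and $(\mathsf X,R)$ held fixed.

*The density ratio.* Put $\eta=2^{-\lambda}p^{-2}$ and $x=\log(4k/\eta)=O(\lambda+\log k)$. In each group, set $m=n^{(t)}-d$, $y=R-m$ and $y'=y-(\|\omega\|^2-d)$.

Laurent and Massart (2000) show that $\mathbb P(|\chi_m^2-m|>2\sqrt{mx}+2x)\le2e^{-x}$. Hence, outside an event of $\mathbb Q$-probability at most $\eta$, all groups satisfy $|y|\le4\sqrt{n^{(t)}x}$ and $|y-y'|\le4x\sqrt d$. Stirling's formula and a Taylor expansion give, for $|y|\le m/2$,
$$\log f_m(m+y)=-\tfrac12\log(4\pi m)-\frac{y^2}{4m}+O\Big(\frac{1+|y|}m+\frac{|y|^3}{m^2}\Big).$$
Off the exceptional event, each group therefore contributes
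$$\log\frac{f_m(m+y)}{f_{m-d}(m-d+y')}=O\big(\sqrt{px^3/n}\big)$$
to the log ratio of the densities of $\mathbb Q$ and $\mathbb P$. For $C$ large, the sum over the groups is at most $\log(3/2)$. Thus $\mathbb Q(F)\le\frac32\mathbb P(F)+\eta$ for every event $F$.

*Conclusion.* Let $1/p\le v\le1/4$ and $b\le\lambda$. If $\theta\ge2p\eta$, then (S.3) holds under $\mathbb Q$ with $2v$ in place of $v$. Section S1 then gives $\mathbb P(A)\le44\cdot2^{-b}(2v)^\gamma$. Otherwise, $\mathbb P(A)\le2ep\eta\le2e\,2^{-b}v^\gamma$. Both cases imply $(*)$. ∎

### S4. Proof of Theorem 2

Let $\tau$ witness separation up to $r<|E|$ errors. Raising it to the smallest element of $\mathcal T\cap[\tau,\infty)$ changes none of the comparisons. We then have
$$|E\setminus\widehat E(\tau)|\le r,\qquad V(\tau)\le r,\qquad D(\tau)\le2r.$$
The last bound holds because a node that belongs to no erroneous pair is concordant. The graphs $\widehat E(\cdot)$ are nested, so it suffices to show $B(\tau)\le(q-\varepsilon)|\widehat E(\tau)|$.

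(a) Take $b=0$ in (2.3). Using $K\le48\lambda(r+1)$ and $r\le p$, we obtain
$$B(\tau)\le C\varepsilon^{-1}\lambda^3p^{\kappa/2}(r+1)^{1-\kappa/2}$$
for an absolute constant $C$. For $C_q$ large, we have $r\le|E|/2$ and $B(\tau)\le q|E|/4$, as required.

(b) For $1\le b_1\le b_2$, we have
$$\nu_{b_1}(E)\ge\frac{b_1}{b_2+1}\,\nu_{b_2}(E).\tag{S.4}$$
To see this, split a maximum $b_2$-matching into $b_2+1$ matchings and keep the largest $b_1$.

Take $b=\lceil(1+\eta)L\rceil<\lambda$ for a small fixed $\eta\in(0,1)$. Under separation, $\widehat E(\tau)=E$ and $K=24\lambda$. By (S.4),
$$B(\tau)\le\{1+\eta+o(1)\}\nu_L(E)+p^{\alpha-\eta(1-2\alpha)/2+o(1)}+24\lambda^2.$$
This is at most $(q-\varepsilon)|E|$ when $\eta$ is small and $p$ is large. ∎

### S5. Proofs of Theorem 3 and Corollary 1

We build a model in which, with high probability, $W$ is exactly a relabeling of $w$ and many of the displayed edges are false. The idea of concentrating all wrong guesses on a rare event comes from the hat game of Ebert (1998). Our strategy adapts the syndrome strategies discussed by Lenstra and Seroussi (2005).

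Let $H\subseteq E$ attain $\nu_b(E)$. Let $s\le2|E|$ be the number of non-isolated nodes of $E$, and put $m=\lfloor p/s\rfloor$. Choose disjoint blocks $\Gamma_1,\dots,\Gamma_m\subseteq[p]$ of size $s$. Let $\pi_i$ be a permutation that sends the non-isolated nodes onto $\Gamma_i$, and set $H_i=\pi_iH$ and $w^i=\pi_iw$. Put $\kappa'=1$ in case (i) and $\kappa'=\kappa$ in case (ii).

**Step 1: The model.** Let $E^*$ consist of all pairs within $\bigcup_i\Gamma_i$, except those in $\bigcup_iH_i$. Give every group the covariance
$$\Sigma=\{I-\vartheta\,\mathrm{Adj}(E^*)\}^{-1},$$
where $\mathrm{Adj}$ denotes the adjacency matrix and $\vartheta>0$ is small. Take $S_a^{(t)}=\kappa'\lambda_{\min}(\Sigma)I$. The true graph is $E^*$, and Condition 1 holds. Only the first group is used below.

In Steps 2 and 3 we compute under the limiting law $\vartheta=0$. Under this law the columns, each taken together with all its knockoffs, are independent. Each entry has correlation $1-\kappa'$ with its knockoffs.

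**Step 2: The hats.** For an integer $n_1$ and a level $z$, define
$$\Psi_i=n_1^{-1/2}\sum_{l=1}^{n_1}\prod_{j\in\Gamma_i}X_{lj},\qquad h_i=\mathbf 1\{\Psi_i\ge z\}.$$
Let $a\in\Gamma_i$, and let $T$ be a nonempty set of $H_i$-neighbors of $a$. Define $\Psi_i^{a,T}$ by replacing the columns in $T$ with the knockoffs drawn by node $a$. Call block $i$ *ambiguous* if $h_i=1$ and some $\Psi_i^{a,T}\ge z$.

We claim that $z$ and $n_1$ can be chosen so that $\theta=\mathbb P(h_i=1)$ satisfies
$$\theta\to0,\qquad m\theta\to\infty,\qquad \mathbb P(i\text{ is ambiguous})=o(\theta).\tag{S.5}$$
For fixed $p$ and $n_1\to\infty$, the pair $(\Psi_i,\Psi_i^{a,T})$ converges to a standard normal pair with correlation $(1-\kappa')^{|T|}$. Let $\theta_1=\bar\Phi(z)$ be the normal tail probability, and let $\theta_2$ be the limiting probability that both coordinates exceed $z$. There are at most $s2^b$ choices of $(a,T)$. It therefore suffices to arrange
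$$\theta_1\to0,\qquad m\theta_1\to\infty,\qquad s2^b\theta_2/\theta_1\to0,$$
and then take $n_1$ large.

In case (i), $\theta_2=\theta_1^2$ and $s2^b=o(m)$. The choice $\theta_1=(ms2^b)^{-1/2}$ works.

In case (ii), $|T|=1$ and the sum of the two coordinates has variance $2(2-\kappa)$. Hence, as $z\to\infty$,
$$\theta_2\le\bar\Phi\big(z\sqrt{2/(2-\kappa)}\big)=\theta_1^{1+1/\gamma+o(1)}.$$
Choose $\theta_1=p^{-\alpha'}$ with $\gamma\alpha<\alpha'<1-\alpha$, which is possible because $\alpha<\kappa/2$. Since $s\le2p^\alpha$, all three requirements hold. This proves (S.5).

**Step 3: Calling one block.** Put $\mu=\lfloor(m\theta)^{1/4}\rfloor$ and $\sigma=\sum_iih_i\bmod\mu$. The *leader* is the smallest $i$ with $h_i=1$ and $i\equiv\sigma\pmod\mu$, if there is one. Say that block $i$ is *called* if it would be the leader after setting $h_i=1$. This depends only on the other hats.

A called block with $h_i=1$ is the leader. A called block with $h_i=0$ satisfies $i\equiv\sigma+i$, which forces $\sigma=0$. Suppose that $\sigma\ne0$ and that every residue class contains a block with hat 1. Then exactly one block is called, and its hat is 1.

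Some residue class lacks such a block with probability at most $\mu e^{-\theta\lfloor m/\mu\rfloor}\to0$. To bound $\mathbb P(\sigma=0)$, note that for $\theta\le1/2$ and $1\le j<\mu$,
$$\big|1-\theta+\theta e^{2\pi\sqrt{-1}\,j/\mu}\big|=\{1-4\theta(1-\theta)\sin^2(\pi j/\mu)\}^{1/2}\le e^{-4\theta/\mu^2}.$$
Applying this to the blocks with $i\equiv1\pmod\mu$, Fourier inversion gives
$$\mathbb P(\sigma=0)\le\mu^{-1}+\exp\{-4\theta\lfloor m/\mu\rfloor/\mu^2\}\to0.$$

There is at most one leader, so independence of the blocks gives $\theta\sum_i\mathbb P(i\text{ is called})\le1$. By independence and (S.5), the probability that some called block is ambiguous is $o(1)$.

Let $\mathcal G$ be the event that exactly one block is called, its hat is 1, and it is not ambiguous. We have shown that $\mathbb P(\mathcal G)\to1$ under $\vartheta=0$.

**Step 4: Choosing $\vartheta$ and $n_0$.** The event $\mathcal G$ involves only the first $n_1$ observations and their knockoffs. For fixed $p$, their joint law is centered Gaussian. Its covariance is continuous in $\vartheta$, and it is nonsingular at zero because $\kappa'<2$. The law is therefore continuous at zero in total variation. Fix $\vartheta=\vartheta_p>0$ small enough that still $\mathbb P(\mathcal G)\to1$.

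For $\{a,j\}\in E^*$, let
$$o_{aj}=\operatorname{sign}\{\mathbf X_a^\top(\mathbf X_j-\widetilde{\mathbf X}_j)\},$$
computed from all observations of the first group and the knockoffs of node $a$. The regression coefficient of $x_j$ for the response $x_a$ is $\vartheta$. Each summand in the inner product thus has mean $\vartheta\kappa'\lambda_{\min}(\Sigma)>0$.

By the law of large numbers, there is $n_0(p)\ge n_1$ such that, for $n\ge n_0(p)$, all these signs are $+1$ with probability at least $1-1/p$. Let $\mathcal G'$ be the intersection of this event with $\mathcal G$. Then $\mathbb P(\mathcal G')\to1$, uniformly over $n\ge n_0(p)$.

**Step 5: The statistics.** Nodes outside the blocks output zero. A node $a\in\Gamma_i$ proceeds as follows.

1. It computes $o_{aj}$ for each $E^*$-neighbor $j$, and outputs zero if any of these signs vanishes. Otherwise it retains $\mathbf X_j$ when $o_{aj}=1$ and $\widetilde{\mathbf X}_j$ when $o_{aj}=-1$.
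2. From the retained columns it computes the hats of all other blocks. It outputs zero unless these hats call block $i$.
3. It tries every assignment of signs $o_{aj}$ to its $H_i$-neighbors. For each assignment it retains columns in the same way and, together with $\mathbf X_a$, computes the hat of block $i$. It outputs zero unless exactly one assignment gives hat 1.
4. With that assignment, it outputs $W_{aj}=o_{aj}w^i_{aj}$ for $j\in\Gamma_i\setminus\{a\}$, and zero elsewhere.

Swapping column $j$ with its knockoff reverses $o_{aj}$ and leaves the retained columns unchanged. It does not affect whether the node outputs zero. Condition 2 therefore holds, and the model lies in $\mathcal M_\kappa$.

On $\mathcal G'$, every node in a block computes the other hats correctly. In the called block $i$, the unique assignment is the one with all signs $+1$. Hence $W=w^i$.

**Step 6: Applying validity.** By Definition 1, $\phi(w^i)\subseteq\pi_iE$. All pairs in $H_i$ are non-edges of $E^*$. On $\mathcal G'$ with called block $i$, the false discovery proportion is thus at least $|\phi(w^i)\cap H_i|/|E|$.

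The rule is valid for every relabeling of the model. Averaging its FDR over all relabelings gives
$$q\ge\mathbb P(\mathcal G')\cdot\frac1{p!}\sum_\pi\frac{\mathbb E|\phi(\pi w)\cap\pi H|}{|E|}.$$
The event $\mathcal G'$ does not depend on $w$ or $\phi$. Since $|\phi(\pi w)|\le|E|-|H|+|\phi(\pi w)\cap\pi H|$, inequality (3.2) follows. ∎

The calculation in Step 4 also gives models with perfect statistics for any $E$. Use the precision matrix $I-\vartheta\,\mathrm{Adj}(E)$, set $W_{aj}=o_{aj}$ on $E$ and zero elsewhere, and take $n$ large.

**Proof of Corollary 1.** The first claim is Theorem 2(b). For the second, choose $\eta>0$ with $(1-\eta)\varrho>q$, and let $b=\lfloor(1-\eta)L\rfloor$. Then
$$2^b|E|^2=p^{1-\eta(1-2\alpha)+o(1)}=o(p).$$
By (S.4), $\nu_b(E)/|E|\ge(1-\eta)\varrho-o(1)$. Theorem 3(i) bounds the power under some relabeling by $1-(1-\eta)\varrho+q+o(1)$, whose limit is less than one. ∎

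## References

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist. 43*, 2055–2085.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z. 180*, 225–234.

Candès, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. Ser. B 80*, 551–577.

Ebert, T. (1998). *Applications of Recursive Operators to Randomness and Complexity*. Ph.D. thesis, University of California, Santa Barbara.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab. 20*, 1893–1901.

Katsevich, E. and A. Ramdas (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist. 48*, 3465–3487.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist. 28*, 1302–1338.

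Lenstra, H. W. and G. Seroussi (2005). On hats and other covers. arXiv:cs/0509045.

Li, J. and M. H. Maathuis (2021). GGM knockoff filter: False discovery rate control for Gaussian graphical models. *J. R. Stat. Soc. Ser. B 83*, 534–558.

Li, X. and W. Fithian (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist. 41*, 2948–2978.

Mossel, E., R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math. 154*, 299–336.

Rajchert, A. and U. Keich (2022). Controlling the false discovery rate via competition: is the +1 needed? arXiv:2204.13248.

Vizing, V. G. (1964). On an estimate of the chromatic class of a $p$-graph. *Diskret. Analiz 3*, 25–30.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

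Zhou, J., Y. Li, Z. Zheng, and D. Li (2022). Reproducible learning in large-scale graphical models. *J. Multivariate Anal. 189*, 104934.

Zhou, J., G. Pan, Z. Zheng, and C. Tan. Reproducible learning in large-scale multiple graphical models. *Statistica Sinica*, preprint SS-2023-0099, doi:10.5705/ss.202023.0099.
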